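# Optimal Noiseless Recovery of Generalized Linear Models with an Unknown Bounded Exponential Family

Claude

*Autonomous unpublished manuscript*

## Abstract

Acharyya and Ghosh estimate a canonical generalized linear model by convex minimization over both the parameter and the link. They leave open how to use the analyticity of the link. We determine how much can be gained in their realizable case. We assume standard Gaussian covariates in $\mathbb R^n$, a parameter of norm at most $B$, and responses equal to the exact means of an unknown exponential family on $[0,1]$. For $N=n+m$ observations put $\beta=B\sqrt{\log(eN/m)}$. The minimax error in the direction of the parameter is $\exp(-\Theta(m\log(1+m/\beta)))$ whenever this exponent exceeds a constant multiple of $\log N$. For fixed $n$ and $B$ it is $N^{-(1+o(1))N}$. In contrast, over any convex class containing all these families, the jointly convex loss can vanish on a ball of inverse polynomial radius. For a fixed, known norm and $n\le N^{1/3}$, a sequence of least squares problems comes arbitrarily close to the optimal exponent.

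## 1 Introduction

The mean function of a canonical generalized linear model (GLM) is the derivative of a log partition function, so it is analytic as well as increasing. Acharyya and Ghosh [1] learn it jointly with the parameter by a convex program that uses only bounds on its increments. They mention a further part of their work, on exploiting analyticity, that was omitted for lack of space. We ask how far *any* method can go with the exponential family assumption, and whether their convex formulation can get there.

We take their opening example, in which $y_i=g(\langle u,x_i\rangle)$ holds exactly for $i=1,\dots,N$. If $g$ is known, $n$ generic observations determine $u\in\mathbb R^n$. If it is unknown, the surplus $m=N-n$ has to pay for it.

Analyticity suggests an error that decays geometrically in $m$, as polynomial approximations of the logistic function do. The true decay is faster. For a bounded response, $g=M'/M$ with $M$ entire, and the Taylor coefficients of $M$ decay factorially. For a given $u$, each observation is a linear equation in $M$.

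We prove three results for Gaussian covariates and exponential families on $[0,1]$.

* Theorem 1 gives matching lower and upper bounds on the logarithm of the minimax error, in terms of $N$, $n$ and a bound $B$ on $\|u\|$. With $\beta=B\sqrt{\log(eN/m)}$, the exponent has order $m^2/\beta$ for $m\le\beta$ and $m\log(em/\beta)$ beyond, provided it exceeds a constant multiple of $\log N$. When $m\gg B\log N$ we also find the leading constant.
* Theorem 2 computes the convex hull of the inverse mean functions on any sample. Only one linear inequality per adjacent pair of responses survives, so convexification removes the benefit of analyticity.
* Theorem 3 gives an efficient method with nearly the optimal exponent, when $\|u\|$ is fixed and known and $n\le N^{1/3}$.

All three concern exact means. They make no claim about responses sampled from the family.

## 2 Background

**Notation:** $X$ is the $N\times n$ matrix with rows $x_i$. Norms are Euclidean or operator norms unless marked. The letters $c,C$ denote positive absolute constants that may change between uses.

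**Exponential families:** A *base measure* $\nu$ is a compactly supported probability measure that is not a point mass. Put
$$M(s)=\int e^{st}\,d\nu(t),\qquad \psi=\log M,\qquad g_\nu=\psi'.$$
The Legendre conjugate $\phi_\nu=\psi^*$ satisfies $\phi_\nu'=g_\nu^{-1}$. The mean, variance and third central moment of the tilted law $e^{st}d\nu(t)/M(s)$ are $g_\nu(s)$, $g_\nu'(s)$ and $g_\nu''(s)$. If $\nu$ is supported on $[0,B]$, then $|g_\nu''|\le Bg_\nu'$, and hence
$$g_\nu'(s)\ge e^{-B|s-\tau|}g_\nu'(\tau).\tag{1}$$

**Polynomials:** Let $P$ have degree at most $k$ and let $I$ be an interval of length $\ell\le1$. We use three classical bounds. The supremum of $|P|$ on $I$ is at most $k+1$ times its root mean square on $I$. Markov's inequality gives $\sup_I|P'|\le2k^2\ell^{-1}\sup_I|P|$. On the concentric interval of length one, $|P|\le(2/\ell)^k\sup_I|P|$.

**Sign patterns:** Any $Z$ polynomials of degree at most two in $K$ real variables take at most $(50Z)^K$ sign patterns [12, 16].

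**Gaussian matrices:** The singular values of an $a\times d$ standard Gaussian matrix, $a\ge d$, are within $\sqrt d+t$ of $\sqrt a$ with probability at least $1-2e^{-t^2/2}$ [5]. The smallest is below $t$ with probability at most $Ct\sqrt d$ [7].

## 3 Formulation

Let $n\ge2$, $B\ge1$ and $m=N-n\ge1$. The $x_i$ are independent standard Gaussian vectors, and we observe
$$y_i=g_\nu(\langle u,x_i\rangle),\qquad 0<\|u\|\le B,\qquad \operatorname{supp}\nu\subseteq[0,1].\tag{2}$$
The unknown pair $(u,\nu)$ is fixed before the covariates are drawn. Let $\varepsilon_*$ be the infimum of those $\varepsilon$ for which some estimator is within $\varepsilon$ of $u/\|u\|$ with probability at least $2/3$, for every such pair. Define
$$T=\sqrt{\log(eN/m)},\qquad \beta=BT,\qquad \Lambda=m\log(1+m/\beta).$$

**Theorem 1.** *There are absolute constants $c,C,C_0$ such that, if $\Lambda\ge C_0\log N$, then*
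$$e^{-C\Lambda}\le\varepsilon_*\le e^{-c\Lambda}.$$
*Along any sequence with $m/(B\log N)\to\infty$,*
$$\log(1/\varepsilon_*)=(1+o(1))\,m\log(m/\beta).$$
*The lower bounds on $\varepsilon_*$ hold even if $\|u\|=B$ is known.*

For fixed $n$ and $B$, accuracy $\varepsilon$ therefore takes $(1+o(1))\log(1/\varepsilon)/\log\log(1/\varepsilon)$ observations.

Sections 4 and 5 prove the theorem. Since $\Lambda\le\min(m\log N,\,m^2/\beta)$, its hypothesis gives $m\ge C_0$ and $\beta\le N^2$. We may thus treat $m$ and $N$ as large.

**Rescaling:** Dilating $\nu$ by $\lambda=\|u\|$ and normalizing $u$ puts (2) in the form
$$\lambda y_i=g_\nu(\langle u,x_i\rangle),\qquad \|u\|=1,\qquad\operatorname{supp}\nu\subseteq[0,B].\tag{3}$$
Every instance of (3) with $\lambda=B$ arises in this way. We use (3) everywhere except in Section 6.

## 4 Lower Bound

We put a prior on the parameter and the base measure under which a change in the link can cancel a change in the parameter exactly.

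### 4.1 Reduction to a Linear Problem

**Lemma 1.** *Let $\omega$ be uniform on the ball of radius $\rho$ about $0$ in $\mathbb R^d$, and let $F$ be a $C^1$ map from this ball to $\mathbb R^{N+1}$. Suppose that $F'(0)$ has a right inverse $J$ with $\|J\|\le A$, and that $\|F'(\omega)-F'(0)\|\le1/(4dA)$ on the ball. Then an estimate of $F_{N+1}(\omega)$ computed from $F_1(\omega),\dots,F_N(\omega)$ has error at most $\varepsilon$ with probability at most $4\varepsilon A\sqrt d/\rho$.*

*Proof.* Put $\Psi(\omega)=\omega+J(F(\omega)-F(0)-F'(0)\omega)$. Then
$$F(\omega)=F(0)+F'(0)\Psi(\omega),\qquad \|\Psi'-\mathrm{Id}\|\le\eta:=1/(4d).$$
So $\Psi$ is injective, has Jacobian at least $(1-\eta)^d$, and takes values in the ball of radius $(1+\eta)\rho$.

Along a line parallel to $Je_{N+1}$, the first $N$ coordinates of $F'(0)z$ are constant. The last changes at rate at least $1/A$ per unit length. Hence the image under $\Psi$ of the success set meets each such line in length at most $2\varepsilon A$. The unit balls in dimensions $d-1$ and $d$ have volume ratio at most $\sqrt d$, and $((1+\eta)/(1-\eta))^d\le2$. Fubini's theorem gives the claim. □

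### 4.2 Reweighted Binomials

For an integer $D\ge1$, put $b=B/D$ and $p(s)=e^{bs}/(1+e^{bs})$.

**Lemma 2.** *Let $1\le k\le D/2$, and let $P$ have degree at most $k$ with $\sup_{[0,1]}|P|\le\frac12(D+1)^{-1/2}e^{-4k^2/D}$. Then*
$$g_P(s)=Bp(s)+\frac{p'(s)P'(p(s))}{1+P(p(s))}\tag{4}$$
*is the mean function of a base measure on $[0,B]$.*

*Proof.* Write $b_j(z)=\binom Djz^j(1-z)^{D-j}$. The Bernstein–Durrmeyer operator $f\mapsto(D+1)\sum_jb_j\int_0^1b_jf$ has the Legendre polynomials of $[0,1]$ as eigenfunctions. Its eigenvalue in degree $i\le D$ is $\prod_{l=1}^i\frac{D+1-l}{D+1+l}$ [6]. For $i\le k$ the reciprocal is at most $\prod_{l\le k}(1+4l/D)\le e^{4k^2/D}$.

Thus $P$ is the image of some $f$ with $\|f\|_{L^2}\le\frac12(D+1)^{-1/2}$. Since $\int b_j^2\le\int b_j=1/(D+1)$, we get $P=\sum_jc_jb_j$ with $|c_j|\le1/2$. Put mass proportional to $(1+c_j)\binom Dj$ at $jb$. Then $M(s)$ is proportional to $(1+e^{bs})^D(1+P(p(s)))$, which gives (4). □

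### 4.3 Interpolation at Random Points

**Lemma 3.** *Let $r\ge3$, and let $p_1,\dots,p_r\in[0,1]$ be independent with densities at most $\kappa$. Each of the following holds with probability at least $0.99$.*

*(a) The Lagrange polynomials of these points are bounded by $(C\kappa\ell)^{r-1}$ on any interval of length $\ell$ containing the points.*

*(b) There are polynomials $H_i$ of degree at most $C_\kappa r$, bounded by $r^{C_\kappa}$ on $[0,1]$, with $H_i(p_i)=1$ and $|H_i(p_j)|\le1/(2r)$ for $j\ne i$.*

*Proof.* (a) For every $z$ we have $\mathbb E|z-p_j|^{-1/2}\le\sqrt{8\kappa}$. Condition on $p_i$, apply Markov's inequality, and take a union bound. This gives $\prod_{j\ne i}|p_i-p_j|^{-1}\le(100r)^2(8\kappa)^{r-1}$ for all $i$.

(b) Let $a$ be the least odd integer with $a\ge r/\log r$. Define a polynomial $S$ of degree $a-1$ by $S(\sin t)=\sin(at)/(a\sin t)$. Then $S(0)=1$ and $|S(z)|\le\min(1,1/(a|z|))$ on $[-1,1]$. Write $j\sim i$ if $j\ne i$ and $|p_i-p_j|\le2/a$. Set
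$$H_i(z)=S(z-p_i)^q\prod_{j\sim i}\frac{(z-p_j)S(z-p_i)}{p_i-p_j},\qquad A_i=\prod_{j\sim i}\frac3{a|p_i-p_j|}.$$
On $[0,1]$ we have $|H_i(z)|\le A_i|S(z-p_i)|^q$. Also $H_i(p_i)=1$, $H_i(p_j)=0$ for $j\sim i$, and $|H_i(p_j)|\le A_i2^{-q}$ for the remaining $j$.

Conditioning on $p_i$ gives $\mathbb EA_i^{1/2}\le(1+10\kappa/a)^r\le r^{10\kappa}$. So $\max_iA_i\le r^{C_\kappa}$ with probability at least $0.99$. Every factor of $A_i$ is at least $3/2$, so each product then has $O_\kappa(\log r)$ factors. It suffices to take $q=O_\kappa(\log r)$, and the degree is $O_\kappa(a\log r)=O_\kappa(r)$. □

### 4.4 Proof of the Lower Bounds in Theorem 1

Let $\theta_i$ be the last coordinate of $x_i$, and put $p_i=p(\theta_i)$ and $r=m+2$. We will choose $D\ge\beta$, so that $b\le1/T\le1$.

**Selecting nodes:** If $T\le10$, select the first $r$ observations. Otherwise accept observation $i$ with probability $\min(1,e^{(\theta_i^2-T^2)/2})$ and select the first $r$ accepted, continuing the sample indefinitely if needed. The expected number accepted among the first $N$ is at least $2TNe^{-T^2/2}/\sqrt{2\pi}\ge4m$. So with probability at least $0.99$ all selected observations are among the first $N$.

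In both cases the selected $\theta_i$ are independent with density at most $(C/T)e^{-|\theta|/T}$. Since $p'(\theta)\ge(b/4)e^{-|\theta|/T}$, the selected $p_i$ have density at most $\kappa=CD/\beta$.

**Choosing degrees:** We work on the event that $\max_i|\theta_i|\le2\sqrt{\log N}$ and $\|X\|\le N$. Let $I$ be the interval of length $\ell$ centered at $1/2$, with parameters chosen as follows.

* If $m<c_0\beta$, take $D=\lceil\beta\rceil$, $k=C_1m$, $\ell=\Gamma=1$ and $A=N^C$, and use Lemma 3(b). Here $\kappa\le C$, so $C_1$ is an absolute integer. We define $c_0=1/(2C_1)$.
* If $m\ge c_0\beta$, take $k=r$, $D=\max(2k,\lceil\beta\rceil)$, $\ell=\min(1,2b\sqrt{\log N})$, $\Gamma=(2/\ell)^k$ and $A=(C\ell D/\beta)^k$, and use Lemma 3(a). Here $D\le Cm$ and $\ell D/\beta\ge1$.

These numbers are deterministic, and $k\le D/2$. In both cases we obtain $r$ polynomials $H_j$ of degree below $k$, bounded by $A$ on $I$. Their values at the selected points form a matrix within $1/(2r)$ of the identity in every entry. Moreover $p(s)\in I$ for $|s|\le4\sqrt{\log N}$, and $\sup_{[0,1]}|P|\le\Gamma\sup_I|P|$ in degree $k$.

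**The prior:** Let $\omega=(v,P)$, where $v\in\mathbb R^{n-1}$ and $P$ has degree at most $k$, normed by its root mean square on $I$. Draw $\omega$ uniformly from the ball of radius
$$\rho=N^{-C_2}\min\big(e^{-4k^2/D}/\Gamma,\ 1/A\big),$$
with $C_2$ large. Take the parameter $u(v)=(v,\sqrt{1-\|v\|^2})$, the link $g_P$, and $\lambda=B$. By Lemma 2 this is an instance of (3). The prior does not depend on $X$.

Given $X$, the responses are equivalent to
$$F_i(\omega)=g_P(\langle u(v),x_i\rangle)/p'(\theta_i),\qquad i\le N.$$
Put $F_{N+1}(\omega)=v_1$. On the ball, $s=\langle u(v),x_i\rangle$ is within $1$ of $\theta_i$. Hence $p(s)\in I$, and the first three derivatives of $p$ at $s$ are $O(p'(\theta_i))$. Also $1+P\ge1/2$, and $B$, $k$ and $1/\ell$ are at most $N^C$. By Markov's polynomial inequality, $\|F''\|\le N^C$ on the ball.

**A right inverse:** For $i\le N$,
$$[F'(0)(v,P)]_i=B\langle(v,0),x_i\rangle+P'(p_i).$$
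Let $V\subset\mathbb R^N$ be spanned by the vectors $(H_j(p_i))_{i\le N}$. It has dimension $r$. Each $z\in V$ equals $(P'(p_i))_i$ for some $P$ of norm at most $2rA\|z\|_\infty$.

The space $V^\perp$ has dimension $n-2$ and is independent of columns $2,\dots,n-1$ of $X$. Projecting those columns on $V^\perp$ gives a square Gaussian matrix. With probability at least $0.99$ its inverse has norm at most $N$. (For $n=2$ this step is empty.)

To reach a prescribed vector in $\mathbb R^{N+1}$, first set $v_1$ to its last coordinate. Then choose $v_2,\dots,v_{n-1}$ to match the component in $V^\perp$, and $P$ to match the remainder. This defines a right inverse of norm at most $N^CA$.

**Conclusion:** All the events above hold together with probability at least $0.9$. On them Lemma 1 applies if $C_2$ is large enough. It bounds the success probability by $1/2$ when $\varepsilon\le N^{-C}\rho/A$. Since $0.1+1/2<2/3$,
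$$\varepsilon_*\ge N^{-C}\min\Big(\frac{e^{-4k^2/D}}{\Gamma A},\ \frac1{A^2}\Big).\tag{5}$$

If $m<c_0\beta$, this is at least $N^{-C}e^{-Cm^2/\beta}\ge e^{-C\Lambda}$. If $m\ge c_0\beta$, both $A$ and $e^{4k^2/D}\Gamma A$ are at most $(Cm/\beta)^k$, and (5) again gives $e^{-C\Lambda}$.

Finally, if $m\ge2B\log N$ then $\ell^2\le4b^2\log N\le b\le\beta/D$. So $A^2\le(Cm/\beta)^k$ as well, and
$$\varepsilon_*\ge N^{-C}(c\beta/m)^{m+2}.$$
This gives the sharp lower bound. □

## 5 Upper Bound

We approximate the comparisons "is $\langle u,x_i\rangle$ below $\tau$?" by a family with few sign patterns. The variance $g'$ has no uniform lower bound, so approximation errors must be measured relative to it.

### 5.1 Approximating Comparisons

A family of real functions on $[-R,R]\times\mathbb R$ has *resolution* $\delta$ if, for every base measure $\nu$ on $[0,B]$ and every $\lambda>0$, some member $f$ satisfies
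$$\operatorname{sign}f\big(\tau,g_\nu(s)/\lambda\big)=\operatorname{sign}(\tau-s)\quad\text{for all }\tau,s\in[-R,R]\text{ with }|\tau-s|\ge\delta.$$

**Lemma 4.** *Let $R\ge1$, $\alpha=BR$, and let $K$ be a positive integer. There is a family that takes at most $(C\alpha Z)^{K+1}$ sign patterns on any $Z$ points and has resolution*

*(a) $(e^4\alpha/K)^K$, if $K\ge\alpha$;*

*(b) $\exp(-cK^2/\alpha)$, if $C\sqrt{\alpha\log(e\alpha)}\le K\le e^5\alpha$.*

*Proof.* Write $g=g_\nu$.

(a) Let $\mu=g(0)$, $\sigma^2=g'(0)$ and $\bar M(\tau)=e^{-\mu\tau}M(\tau)$. By Jensen's inequality $\bar M\ge1$. Let $Q$ be its Taylor polynomial of degree $K$, and put
$$f(\tau,y)=Q'(\tau)-(\lambda y-\mu)Q(\tau).$$
Since $Q(0)=1$ and $Q'(0)=0$, this is a quadratic polynomial in $K+1$ parameters, which gives the count.

If $\lambda y=g(s)$, replacing $Q$ by $\bar M$ gives exactly $\bar M(\tau)(g(\tau)-g(s))$. By (1), this has absolute value at least $\sigma^2e^{-\alpha}|\tau-s|$. Since $\int|t-\mu|^{K+1}d\nu\le\sigma^2B^{K-1}$, the replacement changes $f$ by at most
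$$\frac{\sigma^2e^\alpha}{B}\Big(\frac{\alpha^K}{K!}+\frac{\alpha^{K+1}}{(K+1)!}\Big)\le2\sigma^2e^\alpha(e\alpha/K)^K.$$
The claim follows from $2e^{2\alpha}<e^{3K}$.

(b) Put $L=cK^2/\alpha$. Choose $c$ small and then the constant in the hypothesis large, so that $\log(e\alpha)\le L\le\alpha$. The identity
$$M(s)^2g'(s)=\tfrac12\iint(t-t')^2e^{s(t+t')}d\nu(t)\,d\nu(t')$$
shows that $\chi=\log(M^2g')$ is convex with $0\le\chi'\le2B$.

*Partition.* Let $5I$ be the concentric fivefold dilate of an interval $I$. Starting from $[-R,R]$, bisect $I$ whenever $|I|$ times the increase of $\psi'+\chi'$ over $5I$ exceeds $L$. The total increase on $\mathbb R$ is at most $3B$. So at most $\min(2R/h,\,15Bh/L)$ intervals of length $h$ are bisected. Summing over dyadic $h$, we end with at most $J=C\sqrt{\alpha/L}$ pieces.

*One piece.* For a final piece $I$, both $\psi$ and $\chi$ are within $5L/2$ of affine functions on $5I$. Hence $\log(Mg')$, $\log M$ and $\log g'$ are each within $CL$ of an affine function there. The slopes $a_1,a_2$ of the first two may be rounded to $R^{-1}\mathbb Z$, which leaves $O(\alpha)$ choices for each.

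Let $y_0$ be the value of $g$ at an endpoint of $5I$ where the affine approximant of $\log g'$ is smallest. Integrating from that endpoint, and using $|I|\le e^L$, gives
$$|g(x)-y_0|\le e^{CL}g'(x)\qquad(x\in5I).\tag{6}$$

Put $U=M'-y_0M$, and let $z=x+\mathrm i\omega$ lie in the disc with diameter $5I$. Clearly $|M(z)|\le M(x)$. Let $\mathbb E_x$ be expectation under the law tilted by $x$. The variable $\zeta=t-g(x)$ is centered, so
$$|\mathbb E_x\zeta e^{\mathrm i\omega\zeta}|=|\mathbb E_x\zeta(e^{\mathrm i\omega\zeta}-1)|\le|\omega|g'(x).$$
Therefore
$$|U(z)|\le M(x)\big(|\omega|g'(x)+|g(x)-y_0|\big)\le e^{CL}M(x)g'(x).$$

Apply Cauchy's estimates to $e^{-a_1z}U(z)$ and $e^{-a_2z}M(z)$ on this disc. Their Taylor polynomials $Q_1,Q_2$ of degree $q$ at its center satisfy, on $I$,
$$|e^{a_1\tau}Q_1-U|\le e^{CL}5^{-q}Mg',\qquad |e^{a_2\tau}Q_2-M|\le e^{CL}5^{-q}M.$$
For $\tau\in I$ define
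$$f(\tau,y)=e^{a_1\tau}Q_1(\tau)-(\lambda y-y_0)e^{a_2\tau}Q_2(\tau).$$

Suppose $\lambda y=g(s)$ and $|\tau-s|\ge e^{-L}$. Monotonicity and (1) give $|g(\tau)-g(s)|\ge e^{-L-1}g'(\tau)$. Together with (6), this shows that $f$ equals $M(\tau)(g(\tau)-g(s))$ up to relative error $e^{CL}5^{-q}$. The sign is therefore correct for some $q=O(L)$.

*Counting.* Given the partition and the slopes, $f$ lies in a linear space of dimension at most $3(q+1)J\le C\sqrt{\alpha L}\le K$. The partitions correspond to binary trees, so there are at most $(C\alpha^2)^J\le(C\alpha)^K$ such spaces. The sign pattern bound applies to each. □

### 5.2 Proof of the Upper Bounds in Theorem 1

Fix $\eta\in(0,1/4]$ and put
$$R=\sqrt{2\log(200N/(\eta m))}\le C_\eta T,\qquad K=\lfloor(1-2\eta)m\rfloor-1.$$
Let $\delta$ be the resolution from Lemma 4. We check at the end which part applies.

**The estimator:** Call $s\in\mathbb R^N$ *admissible* if it has at most $\eta m$ coordinates outside $[-R,R]$, and there are $\tilde\lambda>0$ and a base measure $\tilde\nu$ on $[0,B]$ with $\tilde\lambda y_i=g_{\tilde\nu}(s_i)$ for all $i$. Return any unit vector $w$ for which $Xw$ is admissible. Rounding to an arbitrarily fine finite net makes the choice measurable.

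Let $\theta=Xu$. With probability at least $0.9$, the vector $\theta$ is admissible, the singular values of $X$ lie in $[1/N,N]$, and $\theta_i-\theta_j\ge1$ for some $i,j$. We work on this event.

Let $w$ be a possible output, at angle $a$ from $u$, and put $\xi=Xw-\theta$. If $a\le\pi/2$ then $\|w-u\|\le\sqrt2\sin a$. If $a>\pi/2$, the inequality $\langle w,x_i-x_j\rangle>0$ gives $|\cos a|\le2N\sin a$. In both cases $\|w-u\|\le6N\sin a$, so
$$\operatorname{dist}(\xi,\mathbb R\theta)\ge\frac{\sin a}N\ge\frac{\|\xi\|}{6N^3}.\tag{7}$$

**A net at each scale:** Put $\gamma=N^{-C_3/\eta}$ with $C_3$ large, and fix $\rho\ge\delta/\gamma$. Consider the admissible $s$ with $\|s-\theta\|_\infty\le\rho$. For each, record:

1. which coordinates lie outside $[-R,R]$, and their values rounded to $\gamma\rho\mathbb Z$;
2. the signs of an associated $f$ at all pairs $(\tau,y_i)$ with $\tau\in\gamma\rho\mathbb Z\cap[-R,R]$ and $|\tau-\theta_i|\le\rho$.

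Two vectors with the same record differ by at most $3\gamma\rho$ in each coordinate. Otherwise a grid point would lie between them at distance at least $\gamma\rho\ge\delta$ from both, and its two signs would differ.

The second item involves at most $3N/\gamma$ pairs. The differences $s-\theta$ therefore have a $3\gamma\rho$-net in the maximum norm of size at most
$$(N^C/\gamma)^{\eta m+K+1}\le(N^C/\gamma)^{(1-\eta)m}.$$
This net depends on $X$ only through $\theta$.

**Excluding a scale:** Suppose an output has $\rho/2<\|\xi\|_\infty\le\rho$. By (7), some net point is at distance at least $\rho/N^4$ from $\mathbb R\theta$ and at most $3\gamma\rho\sqrt N$ from the range of $X$.

Given $\theta$, the orthogonal complement of that range is a uniformly random $m$-dimensional subspace of $\theta^\perp$. The squared projection on it of a fixed unit vector in $\theta^\perp$ has law $\mathrm{Beta}(m/2,(n-1)/2)$. Integrating this density shows that the projection has length at most $t$ with probability at most $(Nt)^m$. So the scale $\rho$ occurs with probability at most
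$$(N^C/\gamma)^{(1-\eta)m}(N^C\gamma)^m\le(N^{2C}\gamma^\eta)^m\le N^{-m}.$$

We have $\|\xi\|_\infty\le2N$ and $\log(1/\delta)\le N^2$, so only $O(N^2)$ dyadic scales matter. With probability above $2/3$, every possible output thus has $\|\xi\|_\infty\le\delta/\gamma$, and
$$\|w-u\|\le N^{C/\eta}\delta.\tag{8}$$

**Conclusion:** Take $\eta=1/4$. If $K>e^5\alpha$, use Lemma 4(a). Otherwise use (b), which applies because $K^2/\alpha\ge c\Lambda\ge cC_0\log N$ and $\alpha\le CN^2$. Either way $\delta\le e^{-c\Lambda}$, and (8) gives the first upper bound when $C_0$ is large.

If $m/(B\log N)\to\infty$, part (a) eventually applies for each fixed $\eta$. Then (8) gives $\log(1/\varepsilon_*)\ge(1-2\eta-o(1))\,m\log(m/\beta)$. Let $\eta\to0$. □

## 6 Convex Classes of Links

We return to the scale of (2). Apart from regularization and a constant factor, the formulation of [1] minimizes
$$\mathcal L(w)=\inf_{\phi\in\mathcal C}\sum_i\big[\phi(y_i)+\phi^*(\langle w,x_i\rangle)-y_i\langle w,x_i\rangle\big]$$
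for a convex class $\mathcal C$ of convex functions. Each summand is nonnegative, and vanishes when $\phi'(y_i)=\langle w,x_i\rangle$. To exploit the model as fully as possible, one would take $\mathcal C$ to be the convex hull of the $\phi_\nu$. We compute what this hull imposes on the data. Write $\operatorname{logit}y=\log(y/(1-y))$.

**Theorem 2.** *Let $0<y_1<\dots<y_N<1$. Let $\mathcal H$ be the convex hull of the vectors $(\phi_\nu'(y_i))_{i\le N}$, over the base measures on $[0,1]$ for which they are defined. Then $\mathcal H$ lies in the polyhedron*
$$\{s:\ s_{i+1}-s_i\ge\operatorname{logit}y_{i+1}-\operatorname{logit}y_i\ \text{ for all }i<N\}\tag{9}$$
*and contains its interior.*

*Proof.* A law on $[0,1]$ with mean $y$ has variance at most $y(1-y)$. So $\phi_\nu''(y)\ge1/(y(1-y))$, which gives the first inclusion.

Bernoulli base measures give the vectors $(\operatorname{logit}y_j+t)_j$ for all real $t$. Now fix $i$ and $a\in(y_i,y_{i+1})$. Let $\nu_t$ have masses proportional to $1,1,e^{-t}$ at $0,a,1$. As $t\to\infty$,
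$$g_{\nu_t}(x)\to\frac{ae^{ax}}{1+e^{ax}},\qquad g_{\nu_t}\Big(\frac t{1-a}+x\Big)\to\frac{a+e^{(1-a)x}}{1+e^{(1-a)x}}.$$
These limits have ranges $(0,a)$ and $(a,1)$. Hence $\phi_{\nu_t}'(y_j)$ is $O(1)$ for $j\le i$ and $t/(1-a)+O(1)$ for $j>i$.

It follows that the indicator vector of $\{j>i\}$ is a recession direction of the closure of $\mathcal H$ [14, Theorem 8.2]. These directions and the Bernoulli vectors generate (9). A convex set in $\mathbb R^N$ contains the interior of its closure. □

**Corollary 1.** *Let $\mathcal C$ be any convex class containing $\phi_\nu$ for every base measure on $[0,1]$. Let $\|u\|=1$, and let the true base measure have masses $\frac14,\frac12,\frac14$ at $0,\frac12,1$. With probability at least $0.9$, $\mathcal L(w)=0$ whenever $\|w-u\|<1/(10N^2\sqrt n)$.*

*Proof.* Here $\operatorname{logit}y_i=\langle u,x_i\rangle/2$. A uniform unit vector has a given coordinate in $[-t,t]$ with probability at most $t\sqrt n$. So with probability at least $0.9$, all pairs satisfy
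$$|\langle u,x_i-x_j\rangle|\ge\|x_i-x_j\|/(5N^2\sqrt n).$$
For the stated $w$, the vector $Xw$, indexed by increasing response, is then interior to (9). □

For fixed $n$, Theorem 1 recovers $u$ from the same data with error $N^{-(1+o(1))N}$. The proof of Theorem 2 uses families whose variance becomes arbitrarily small. It does not address convex classes that exclude them.

## 7 Optimization

The factorial rate can be reached by a sequence of convex problems, if we parameterize by $M$ instead of $\phi$. Assume $\|u\|=B$ is known in (2). Pass to (3) and absorb $\lambda=B$ into the responses, so that $y_i=g(\theta_i)$ with $\theta=Xu$ and $\|u\|=1$.

Fix $\eta\in(0,1/8]$. Delete the $\lceil\eta N\rceil$ smallest and the $\lceil\eta N\rceil$ largest responses. Let $S$ index those that remain, let $y_0$ be their median, and let $h$ be their range. Put $K=\lfloor(1-3\eta)N\rfloor$ and
$$\mathcal Q=\Big\{1+\sum_{j=1}^Kq_j\frac{s^j}{j!}:\ |q_j|\le3hB^j\Big\},\qquad G_i(w,Q)=\frac{Q'(s)-(y_i-y_0)Q(s)}h\bigg|_{s=\langle w,x_i\rangle}.$$
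Write $\|z\|_S^2=N^{-1}\sum_{i\in S}z_i^2$.

| Step | Operation |
|---|---|
| 1 | Let $w$ be the unit vector along $\sum_{i:\,y_i>y_0}x_i$. |
| 2 | Let $Q_0$ minimize $\lVert G(w,Q)\rVert_S$ over $\mathcal Q$. Let $W$ be diagonal with entries $\partial_sG_i(w,Q_0)$. |
| 3 | Minimize $\lVert G(w,Q)+WX\Delta\rVert_S$ over $Q\in\mathcal Q$, $\Delta\perp w$, $\lVert\Delta\rVert\le N^{-1/4}$. Replace $w$ by $(w+\Delta)/\lVert w+\Delta\rVert$. |
| 4 | Perform step 3 a total of $\lceil N\log_2N\rceil$ times and return $w$. |

Table 1: Recovery by constrained least squares

**Theorem 3.** *Fix $B\ge1$ and $\eta\in(0,1/8]$. Suppose the parameter in (2) has known norm $B$ and $2\le n\le N^{1/3}$. With probability tending to one as $N\to\infty$, uniformly over the parameter and the base measure, Table 1 recovers the direction with error at most $N^{-(1-4\eta)N}$. It suffices to solve each subproblem to additive error $N^{-N}$, which takes polynomially many arithmetic operations.*

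*Proof.* In this proof constants may depend on $B$ and $\eta$. All $o(\cdot)$ terms are uniform over instances and iterations.

With probability tending to one, the empirical distribution function of the $\theta_i$ is within $N^{-1/3}$ of the normal one, $\max_i\|x_i\|=O(N^{1/6})$, and $\|X\|\le2\sqrt N$. The interval $I$ spanned by $\{\theta_i:i\in S\}$ is then bounded and contains $[-1,1]$. The sum in step 1 has a component of order $N$ along $u$ and a Gaussian component of order $\sqrt{nN}$ orthogonal to it. So we may also assume that initially $\|w-u\|\le N^{-1/4}$. This inequality implies $\max_i|\langle w,x_i\rangle-\theta_i|=o(1)$.

*A feasible polynomial.* Put $\bar M(s)=e^{-y_0s}M(s)$. We have $|g(0)-y_0|\le h\le B$, and (1) gives $g'(0)\le2Bh$. Hence $|\bar M^{(j)}(0)|\le3hB^j$ for all $j\ge1$. The Taylor polynomial $Q_*$ of $\bar M$ thus lies in $\mathcal Q$, and
$$\|G(u,Q_*)\|_S\le\delta:=(C/K)^K.$$

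*Small residuals determine slopes.* Suppose $Q\in\mathcal Q$, $\|w-u\|\le N^{-1/4}$ and $\|G(w,Q)\|_S=o(1)$. The function $E=(Q-\bar M)/h$ and its first three derivatives are bounded on bounded intervals, and
$$G_i(u,Q)=[E'-(g-y_0)E](\theta_i).$$
The bracket is Lipschitz with a bounded constant and has empirical norm $o(1)$, so it is $o(1)$ uniformly on $I$. Since $E(0)=0$, Grönwall's inequality gives $E,E'=o(1)$ on $I$. As $E'''$ is bounded, $E''=o(1)$ too.

Consequently, at every $s$ within $o(1)$ of $\theta_i$, the derivative $\partial_sG_i$ equals $W^*_{ii}+o(1)$, where $W^*$ is diagonal with
$$W^*_{ii}=\bar M(\theta_i)g'(\theta_i)/h\asymp1\qquad(i\in S).$$
This applies to $Q_*$, and hence to $Q_0$. So $W=W^*+o(1)$ on $S$.

*One iteration.* Let $\epsilon=\|w-u\|\le N^{-1/4}$. For every $Q$ with small residual as above,
$$G(w,Q)+WX\Delta=G(u,Q)+W^*X(w+\Delta-u)+o(\epsilon+\|\Delta\|)\tag{10}$$
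in the norm $\|\cdot\|_S$. Take $Q_*$ and $\Delta=u-\langle u,w\rangle w$, for which $\|\Delta\|\le\epsilon$ and $\|w+\Delta-u\|=\epsilon^2/2$. This shows that the minimum in step 3 is at most $\delta+o(\epsilon)$. The computed pair $(Q,\Delta)$ has value at most $2\delta+o(\epsilon)$. It too has small residual, so it satisfies (10).

The vectors $(W^*)^{-1}G(u,Q)$, $Q\in\mathcal Q$, together with $\theta$, span a subspace of $\mathbb R^S$ of dimension at most $K+2$. This subspace depends on $X$ only through $\theta$, and its codimension is at least $\eta N/2$. Projecting the restriction of $X$ to $u^\perp$ on its complement gives a Gaussian matrix. With probability tending to one, its smallest singular value is at least $c\sqrt N$. This single event serves for all iterations.

Let $\Pi$ be the projection on $u^\perp$. Then (10) gives
$$\|\Pi(w+\Delta)\|\le C\delta+o(\epsilon+\|\Delta\|).$$
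Since $\Delta\perp w$, we have $\|\Delta\|\le2\|\Pi\Delta\|\le2\epsilon+2\|\Pi(w+\Delta)\|$. After normalization, the new error is therefore at most $\epsilon/2+C\delta$. It stays below $N^{-1/4}$ and ends below $N^{-N}+C\delta\le N^{-(1-4\eta)N}$.

In the variables $q_j/(3hB^j)$ and $\Delta$, each subproblem has polynomially bounded coefficients, and its domain is a cube or a product of a cube and a ball. The ellipsoid method reaches the required accuracy in polynomially many operations. □

## 8 Discussion and Related Work

The closest work is [1], from which we take the realizable model, the loss $\mathcal L$ and the question about analyticity.

**Objective:** The geometric convergence in the realizable case of [1] is in the number of iterations needed to reach a feasible point. We measure the distance to the true direction as the number of observations grows. Lemma 4 of [1] states a recovery bound that vanishes with the regularization weight, and its proof compares losses at a single $\phi$. Since $\varepsilon_*>0$ in Theorem 1, no bound of that form can hold uniformly over the unknown links considered here.

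**Assumptions:** `Isotron` [9] and its Lipschitz variant [8] allow general bounded designs and monotone Lipschitz links, and give polynomial rates for prediction. Our assumptions are stronger. Rathouz and Gao [13] treat the base measure of a GLM as unknown, as we do, but their responses are sampled.

**Guarantees:** Recovery from the order of the responses alone is the decoding problem of frame permutation quantization, where simulations show squared error of order $N^{-4}$ [11]. Ridge functions with smooth [4] or analytic [18] profiles have been recovered from query points chosen by the algorithm. We know of no earlier determination of the noiseless minimax error over unknown exponential families.

**Method:** The use of Legendre polynomials to bound Bernstein coefficients by $e^{O(k^2/D)}$, up to a polynomial factor, appears in the work of Vinayak, Kong, Valiant and Kakade on binomial mixtures [15]. Lemma 3(b) adapts the localized interpolants used for clustered Vandermonde matrices [10]. Showing that a random subspace misses a set with small covering numbers is standard in analog compression [17]. The initializer in Table 1 follows Brillinger [3]. The two regimes of $\Lambda$ are the ones Aggarwal and Alman found for polynomial approximation of a single exponential [2]. Our additional steps are to approximate every bounded family relative to its own variance, and to turn exact cancellation into a lower bound with a prior independent of the design.

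## 9 Conclusion

For exact means and Gaussian covariates, an unknown exponential family on $[0,1]$ permits recovery at a factorial rate, and no faster. Taking the convex hull of all these families discards the structure responsible for that rate. Efficient recovery over the whole range of Theorem 1 remains open, as does the corresponding rate for unbounded responses.
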